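\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\C}{{\mathbb{C}}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\bg}{{\boldsymbol\gamma}}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\Tr}{\operatorname{tr}}
\newcommand{\Rk}{\operatorname{rank}}
\newcommand{\Dg}{\operatorname{diag}}

\title{Limits on the Uniform Convergence of Rational Methods for Lur'e Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far the linear convergence of the doubling algorithm of Poloni and Reis can be improved when accuracy is required on a whole neighborhood of a given complex Lur'e equation. Let the equation be stabilizable and solvable, with a regular even pencil, and let $R$ be singular or the pencil have an imaginary eigenvalue. Then no prescribed list of $2^k$ Cayley parameters gives an error below $c\,2^{-k}$. Any method that returns one of $\ell$ rational functions of degree $N$ in the data has error at least $cN^{-1}\exp(-\pi\sqrt{(2N+1)\ell/d})$, where $d\geq1$ is given by the Kronecker form. On a small neighborhood, a single rational function attains $O(\exp(-c\sqrt N))$. Thus, for rational methods that have degree $O(2^k)$ after $k$ steps and take a bounded number of decisions, the best uniform order of convergence is exactly $\sqrt2$. The upper bound is a theoretical construction that applies to all continuous semialgebraic functions on compact sets. For a singular pencil, we determine all limits of maximal solutions under perturbation of the data.
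\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{RATIONAL METHODS FOR LUR'E EQUATIONS}{RATIONAL METHODS FOR LUR'E EQUATIONS}

\section{Introduction}
Let $A,Q\in\C^{n,n}$, $B,C\in\C^{n,m}$ and $R\in\C^{m,m}$, with $Q$ and $R$ Hermitian. We are concerned with computing the maximal Hermitian solution $X_+$ of the \emph{Lur'e equations}
\begin{equation}\label{eq:lure}
\begin{aligned}
A^*X+XA+Q&=K^*K,\\
XB+C&=K^*L,\\
R&=L^*L,
\end{aligned}
\end{equation}
which gives the optimal cost of a possibly singular linear-quadratic control problem \cite{Wil71}. Its theory \cite{Rei11} rests on the even pencil
\begin{equation}\label{eq:pencil}
s\mathcal E-\mathcal A=\begin{bmatrix}0&-sI+A&B\\sI+A^*&Q&C\\B^*&C^*&R\end{bmatrix}.
\end{equation}

When $R$ is singular, one traditionally either regularizes it \cite{Tre87} or removes its kernel by a sequence of rank decisions \cite{WWS94}; see also \cite{PR12}. Poloni and Reis \cite{PR11} avoid both. They apply a Cayley transform to \eqref{eq:pencil} and then run the structured doubling algorithm (SDA). The price is that their error bound after $k$ steps is only $O(2^{-k})$. They choose the Cayley parameter heuristically, and they leave open whether the method extends to singular pencils.

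The rate $2^{-k}$ comes from the analysis of doubling in the critical case \cite{HL09,CCGHLX09}; see \cite{Pol20} for a survey and \cite{LLXLL26} for a recent treatment. For Riccati equations there are several ways to accelerate critical or nearly critical problems, such as modified Newton steps \cite{GL98} and shift techniques \cite{IP10}. For Lur'e equations, an iteration with varying parameters is studied in \cite{MOR17}. These works analyze particular algorithms. They do not say what can be achieved by an arbitrary one.

We address this question for algorithms whose output is a piecewise rational function of the data. Since a nearly singular $R$ cannot be told from a singular one in practice, we measure the worst error on a neighborhood of the given equation. Assume that the equation is stabilizable and solvable, that \eqref{eq:pencil} is regular, and that $R$ is singular or \eqref{eq:pencil} has an imaginary eigenvalue. We prove the following.
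\begin{enumerate}[(i)]
\item A method that chooses among $\ell$ prescribed lists of $N$ Cayley parameters has error at least $c/(N\ell)$ on any complex neighborhood. SDA is the case of $N=2^k$ equal parameters.
\item A method that chooses among $\ell$ arbitrary rational functions of degree $N$ has error at least
\[
\frac cN\exp\Bigl(-\pi\sqrt{(2N+1)\ell/d}\,\Bigr).
\]
Here $d$ measures the longest Kronecker chain on the imaginary axis or at infinity. The rule for choosing is unrestricted, so rank decisions are allowed.
\item On a small neighborhood, one rational function of degree $N$, computable with $O(\log N)$ arithmetic operations, has error $O(\exp(-c\sqrt N))$.
\end{enumerate}
The $k$th iterate of SDA has degree $O(2^k)$. At this growth of the degree, linear convergence can therefore be improved to uniform order $\sqrt2$, but not by prescribing other Cayley parameters. No bounded number of rank decisions gives a higher order. For a singular pencil we show that the uniform error of a continuous method is at least half the diameter of the solution set of the associated matrix inequality.

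The closest earlier results belong to approximation theory. The scalar equation with $A=C=0$ and $B=Q=1$ has $X_+=\sqrt R$. For this equation and $\ell=1$, root-exponential bounds go back to Newman \cite{New64}, and the exact exponent for $x^\alpha$ is known from Ganelius \cite{Gan79} and Stahl \cite{Sta03}. Statement (ii) carries that exponent over to every equation of the above kind and to arbitrary branching. Statement (iii) follows from a version of Newman's upper bound for all continuous semialgebraic functions of several variables, which we have not seen elsewhere. Related bounds are known in one variable \cite{Gon67} and for piecewise linear networks \cite{Tel17}. Our construction uses quantifier elimination and is not proposed as a practical solver.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:methods} defines the methods under study. Statements (i), (ii) and (iii) are proved in Sections~\ref{sec:cayley}, \ref{sec:lower} and \ref{sec:upper}. Singular pencils are treated in Section~\ref{sec:singular}, and Section~\ref{sec:conc} lists what remains open.

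\section{Control theoretic and semialgebraic preliminaries}\label{sec:prelim}
We write $\C^+$ for the open right half-plane and $\|\cdot\|$ for the Euclidean and spectral norms. The letters $c,c'$ denote positive constants that may change from line to line. The \emph{data} $\Sigma=(A,B,Q,C,R)$, with $n,m\geq1$ fixed, range over a real Euclidean space. Put $J=[\,I_n,\ 0_{n,m}]$ and
\[
\cM(Y)=\begin{bmatrix}A^*Y+YA+Q&YB+C\\B^*Y+C^*&R\end{bmatrix},\qquad
\Psi(s)=\begin{bmatrix}(sI-A)^{-1}B\\I_m\end{bmatrix},
\]
\[
P(s)=[\,sI-A,\ -B\,],\qquad \cS=\{Y=Y^*:\ \cM(Y)\geq0\}.
\]
The \emph{Popov function} is $\Phi(s)=\Psi(-\bar s)^*\cM(0)\Psi(s)$. If $Y$ is Hermitian and $\cM(Y)=\Gamma^*\Gamma$ with $\Gamma=[K,L]\in\C^{m,n+m}$, we set $W(s)=\Gamma\Psi(s)$ and $\cP(s)=\left[\begin{smallmatrix}P(s)\\\Gamma\end{smallmatrix}\right]$. Then
\begin{equation}\label{eq:factor}
\Phi(i\omega)=W(i\omega)^*W(i\omega),\qquad \det\cP(s)=\det(sI-A)\det W(s).
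\end{equation}

\begin{definition}
The data $\Sigma$ are \emph{admissible} if $(A,B)$ is stabilizable and $\cS\neq\emptyset$. They are \emph{regular} if $\det(s\mathcal E-\mathcal A)\not\equiv0$. For $\rho>0$, the set of admissible data at distance at most $\rho$ from $\Sigma$ is denoted by $\cU_\rho(\Sigma)$.
\end{definition}

The next theorem is due to Reis \cite{Rei11}; see also \cite[Section~3]{PR11}.

\begin{theorem}\label{thm:known}
Let $(A,B)$ be stabilizable.
\begin{enumerate}[(a)]
\item $\Sigma$ is regular if and only if $\Phi$ has normal rank $m$. In that case $\cS\neq\emptyset$ if and only if $\Phi(i\omega)\geq0$ whenever $\omega\in\R$ and $i\omega$ is not an eigenvalue of $A$. If this holds too, the Kronecker blocks of \eqref{eq:pencil} have even size at imaginary eigenvalues and odd size at infinity.
\item If $\cS\neq\emptyset$, then $\cS$ has a greatest element $X_+$, and $\Rk\cM(X_+)$ is the normal rank of $\Phi$.
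\item Let $\Sigma$ be admissible and regular, and write $\cM(X_+)=\Gamma^*\Gamma$ with $\Gamma\in\C^{m,n+m}$. Then $\cP(s)$ is nonsingular for $s\in\C^+$. Moreover, the range of $\left[\begin{smallmatrix}X_+J\\I_{n+m}\end{smallmatrix}\right]$ is the only $(n+m)$-dimensional $\mathcal E$-neutral deflating subspace of \eqref{eq:pencil} that has no eigenvalue in $\C^+$.
\end{enumerate}
\end{theorem}

\begin{definition}
Let $\Sigma$ be admissible and regular. Its \emph{critical index} is the largest $d\geq0$ such that \eqref{eq:pencil} has a Kronecker block of size $2d$ at an imaginary eigenvalue or of size $2d+1$ at infinity. We call $\Sigma$ \emph{critical} if it is admissible and regular and $d\geq1$.
\end{definition}

A feedback $V=\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]$ replaces $[A,B]$ by $[A,B]V$ and $\cM(\cdot)$ by $V^*\cM(\cdot)V$. For fixed $F$ this is a linear bijection of the data space. It preserves $X_+$ and changes \eqref{eq:pencil} by a congruence. Hence we may assume that $A$ is stable whenever this is convenient.

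For stable $A$, the leading $2n\times2n$ block of \eqref{eq:pencil} is invertible on the imaginary axis, and its Schur complement is $\Phi(s)$. After division of the pencil by $s$, the same block is invertible at infinity, with Schur complement $\Phi(s)/s$. Therefore
\begin{equation}\label{eq:poles}
2d\text{ is the highest order of a pole of }\Phi^{-1}\text{ on }i\R\cup\{\infty\}.
\end{equation}
By \eqref{eq:factor}, admissible regular data are critical exactly when $R=L^*L$ is singular or $\cP(i\omega)$ is singular for some $\omega\in\R$.

We use the following facts on semialgebraic sets and functions \cite{BCR98}. A set defined by a first-order formula over $\R$ is described by sign conditions on finitely many polynomials. A semialgebraic function $f$ satisfies $h(x,f(x))=0$ for some nonzero polynomial $h$. A continuous semialgebraic function on a compact set is H\"older continuous. On an interval $[0,\eps_0]$, it is given near $0$ by a convergent Puiseux series with real coefficients.

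\begin{lemma}\label{lem:cont}
Let $\Sigma$ be admissible and regular. For small $\rho$, the set $\cU_\rho(\Sigma)$ is compact and semialgebraic, and $X_+$ is continuous and semialgebraic on it.
\end{lemma}
\begin{proof}
Choose $\rho$ so that all data in the closed ball are stabilizable and regular. The condition $\Phi(i\omega)\geq0$ passes to limits, so $\cU_\rho(\Sigma)$ is closed by Theorem~\ref{thm:known}(a). This set and the graph of $X_+$ are defined by first-order formulas.

Let $\Sigma_j\to\Sigma'$ in $\cU_\rho(\Sigma)$, and let $\cV$ be a limit point of the subspaces given for $\Sigma_j$ by Theorem~\ref{thm:known}(c). Then $\cV$ is neutral and deflating for $\Sigma'$. Since $\Sigma'$ is regular, the restricted pencils converge in suitable bases, along a subsequence, to a regular pencil. By Hurwitz's theorem it has no eigenvalue in $\C^+$. The uniqueness in Theorem~\ref{thm:known}(c) gives $X_+(\Sigma_j)\to X_+(\Sigma')$.
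\end{proof}

\section{Outline of SDA and of rational methods}\label{sec:methods}
A rational function has \emph{degree at most $N$} if it is a quotient of two polynomials of total degree at most $N$. For functions of the data, the variables are the real coordinates of $\Sigma$.

\begin{definition}\label{def:method}
A \emph{rational method of type $(N,\ell)$}, where $N,\ell\geq1$, is a list $r_1,\ldots,r_\ell$ of $n\times n$ matrices whose entries are rational functions of the data of degree at most $N$. Its \emph{error at $\Sigma$} is
\[
\min_j\|r_j(\Sigma)-X_+(\Sigma)\|,
\]
where a term with a vanishing denominator counts as $+\infty$. Its \emph{error on a set} is the supremum of its errors at the points of the set.
\end{definition}

The method is thus credited with the best of its $\ell$ possible outputs. The definition covers any algorithm that takes at most $\log_2\ell$ yes-or-no decisions and, for each sequence of answers, returns a rational function of degree at most $N$. The decisions may depend on the data in any way. Examples are rank decisions with any tolerance, pivot choices, and the selection of parameters from a finite list. Arithmetic is exact throughout.

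We now place SDA in this class. Let $\bg=(\gamma_1,\ldots,\gamma_N)\in(\C^+)^N$ and $\xi_0\in\C^n$. Consider the quadratic form
\begin{equation}\label{eq:form}
\sum_{j=1}^N2\RE\gamma_j\;z_j^*\cM(0)z_j
\quad\text{subject to}\quad
P(\gamma_j)z_j=\xi_{j-1},\quad \xi_j=P(-\bar\gamma_j)z_j .
\end{equation}
After $\xi_1,\ldots,\xi_N$ are eliminated, the Lagrange conditions form a linear system of order $(2n+m)N$ whose matrix is affine in the data. When it is nonsingular, we write the stationary value as $\xi_0^*X_\bg\xi_0$ with $X_\bg$ Hermitian. We call $X_\bg$ the \emph{Cayley iterate} with parameters $\bg$. By Cramer's rule, it has degree at most $(2n+m)N$.

For $\gamma>0$, let $\mathcal K^{ij}$ be the blocks of the inverse of
\[
\mathcal K=\begin{bmatrix}0&A-\gamma I&B\\A^*-\gamma I&Q&C\\B^*&C^*&R\end{bmatrix}.
\]
The algorithm of \cite{PR11} starts SDA from $E=I+2\gamma\mathcal K^{12}$, $G=-2\gamma\mathcal K^{11}$ and $H=-2\gamma\mathcal K^{22}$. Its $k$th approximation $G_k$ is the $2^k$th iterate, started at $0$, of the map
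\begin{equation}\label{eq:ricmap}
Y\mapsto G+EY(I-HY)^{-1}E^*;
\end{equation}
see \cite{And78,Pol20}. Now take $N=1$ in \eqref{eq:form} and add the term $\xi_1^*Y\xi_1$ to the form. The Lagrange conditions read
\[
\mathcal K\begin{bmatrix}\lambda\\z_1\end{bmatrix}=\begin{bmatrix}-\xi_0\\J^*Y\xi_1\end{bmatrix},\qquad \xi_1=\xi_0-2\gamma Jz_1 .
\]
They give $\xi_1=(I-HY)^{-1}E^*\xi_0$ and the stationary value
\[
\xi_0^*(2\gamma\lambda+Y\xi_1)=\xi_0^*(G\xi_0+EY\xi_1).
\]
This is the map \eqref{eq:ricmap}. Eliminating $z_N,z_{N-1},\ldots$ in turn, we see that $G_k$ agrees, as a rational function, with the Cayley iterate that has $2^k$ parameters equal to $\gamma$.

\section{A lower bound for all Cayley parameters}\label{sec:cayley}
Our first result says that the rate $2^{-k}$ cannot be beaten even if all $2^k$ parameters are prescribed separately.

\begin{theorem}\label{thm:cayley}
Let $\Sigma$ be critical and $\rho>0$. There is $c>0$ such that every method consisting of $\ell$ Cayley iterates, each with at most $N$ parameters, has error at least $c/(N\ell)$ on $\cU_\rho(\Sigma)$.

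Moreover, for any sequence of such methods, with sizes $N_k$ and $\ell_k$, there is one point of $\cU_\rho(\Sigma)$ at which the error is at least $c/(N_k\ell_k)$ for infinitely many $k$.
\end{theorem}
\begin{proof}
Write $\cM(X_+)=\Gamma^*\Gamma$ as in Theorem~\ref{thm:known}(c).

\emph{Step 1: reduction to a finite imaginary eigenvalue.}
Suppose that $L$ is singular. For small real $\tau\neq0$ put
\[
V=\begin{bmatrix}I+i\tau A&i\tau B\\0&I\end{bmatrix}^{-1},
\]
and replace $[A,B]$ by $[A,B]V$ and $\cM(0)$ by $V^*\cM(0)V$. Since $J=(J+i\tau[A,B])V$, this replaces $\cM(Y)$ by $V^*\cM(Y)V$ for every Hermitian $Y$. The new data are close to $\Sigma$, admissible and regular, with the same $X_+$ and with factor $\Gamma V$. At $s=1/(i\tau)$ the new $\cP(s)$ equals $\left[\begin{smallmatrix}sJ\\\Gamma\end{smallmatrix}\right]V$, which is singular.

After halving $\rho$, we may therefore assume in all cases that $\cP(i\omega_0)$ is singular for some $\omega_0\in\R$. As $\Gamma$ has full row rank, there are vectors $y,w$ with $\|y\|=1$ and $y^*P(i\omega_0)=w^*\Gamma$.

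\emph{Step 2: a family with two parameters.}
Fix an invertible Hermitian $Z_0$ with $-Z_0^{-1}$ close to $X_+$, and put $Z=Z_0+tI$ for small real $t$. Define $\Sigma_{\omega,t}$ by replacing $A$ by $A+i(\omega-\omega_0)I$ and $\cM(0)$ by $\cM(X_++Z^{-1})$. The first change does not affect $\cM(\cdot)$, and the second translates its argument. Hence $\Sigma_{\omega,t}$ has maximal solution $-Z^{-1}$, with the same factor $\Gamma$.

There is a compact rectangle $I_1\times I_2$ of positive area on which $\Sigma_{\omega,t}\in\cU_\rho(\Sigma)$ and $\|Z\|\leq\zeta$, say. From now on all symbols refer to $\Sigma_{\omega,t}$. In particular $y^*P(i\omega)=w^*\Gamma$.

\emph{Step 3: the error of a Cayley iterate.}
Put $v_j=(2\RE\gamma_j)^{1/2}\Gamma z_j$ in \eqref{eq:form}. Each $\cP(\gamma_j)$ is nonsingular, so $v=(v_1,\ldots,v_N)$ parametrizes the constraint set. Thus $\xi_N=S\xi_0+Tv$, with matrices $S,T$ that do not depend on $t$. We apply the identity
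\[
P(-\bar\gamma)^*YP(-\bar\gamma)-P(\gamma)^*YP(\gamma)=2\RE\gamma\,\bigl(\cM(Y)-\cM(0)\bigr)
\]
with $Y=X_+=-Z^{-1}$. It shows that the form \eqref{eq:form} equals $\xi_0^*X_+\xi_0+\|v\|^2+\xi_N^*Z^{-1}\xi_N$. Consequently, for each $\omega$ and all but finitely many $t$,
\begin{equation}\label{eq:err}
X_\bg-X_+=S^*(Z+TT^*)^{-1}S.
\end{equation}
From $y^*\xi_{j-1}=w^*\Gamma z_j+(\gamma_j-i\omega)y^*Jz_j$ and $\xi_j=\xi_{j-1}-2\RE\gamma_j\,Jz_j$ we get
\[
y^*\xi_j=-\frac{\bar\gamma_j+i\omega}{\gamma_j-i\omega}\,y^*\xi_{j-1}+\frac{(2\RE\gamma_j)^{1/2}}{\gamma_j-i\omega}\,w^*v_j .
\]
The first coefficient has modulus one. Therefore $|y^*Sy|=1$ and
\begin{equation}\label{eq:poisson}
\|T^*y\|^2=\|w\|^2\sum_{j=1}^N\frac{2\RE\gamma_j}{|\gamma_j-i\omega|^2},\qquad
\int_{I_1}\|T^*y\|^2\,d\omega\leq2\pi N\|w\|^2 .
\end{equation}

\emph{Step 4: the area on which one iterate is accurate.}
Fix $\omega$. Let $\phi(t)=y^*(X_\bg-X_+)y$ and $h=(Z+TT^*)^{-1}Sy$. By \eqref{eq:err},
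\[
\phi'=-\|h\|^2,\qquad \|T^*h\|^2=\phi-h^*Zh\leq|\phi|+\zeta|\phi'|.
\]
Since $Sy=Zh+TT^*h$, the Cauchy--Schwarz inequality gives
\[
1\leq\bigl(\zeta\|h\|+\|T^*y\|\,\|T^*h\|\bigr)^2\leq\bigl(\zeta+\|T^*y\|^2\bigr)\bigl(|\phi|+2\zeta|\phi'|\bigr).
\]
Integrate this over $\{t\in I_2:|\phi(t)|\leq\delta\}$. The function $\phi$ is rational of degree at most $n$, so the integral of $|\phi'|$ over this set is at most $2n\delta$. Hence the set has length at most
\[
(\zeta+\|T^*y\|^2)(|I_2|+4n\zeta)\,\delta .
\]
By \eqref{eq:poisson}, the part of the rectangle where $\|X_\bg-X_+\|\leq\delta$ has area at most $c'N\delta$, with $c'$ independent of $\bg$.

For $\delta=c/(N\ell)$ and small $c$, any $\ell$ such parts cover at most half of the rectangle. This proves the first claim. For a sequence of methods, the points that are left uncovered infinitely often also fill at least half of the rectangle, by Fatou's lemma. This proves the second claim.
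\end{proof}

\section{A lower bound for all rational methods}\label{sec:lower}
We now drop all assumptions on how the rational functions are produced. The hard instances are the regularized equations.

\begin{lemma}\label{lem:markov}
Let $\Sigma$ be critical with index $d$, and let $A$ be stable. Let $X_\eps$ be the maximal solution when $R$ is replaced by $R+\eps I$. Then some diagonal entry $f(\eps)$ of $X_\eps$ has the form
\begin{equation}\label{eq:markov}
f(\eps)=a+\int\frac{d\mu(\xi)}{\xi-\eps}\quad(\eps>0),\qquad d\mu(\xi)\geq\kappa|\xi|^\alpha d\xi\ \text{ on }(-b,0).
\end{equation}
Here $\alpha=1/(2d)$, $a\in\R$, $b,\kappa>0$, and $\mu$ is a finite positive measure on $(-\infty,0]$.
\end{lemma}
\begin{proof}
We mark the objects that belong to $X_\eps$, $\eps\geq0$, by the subscript $\eps$. The rational function $\det W_\eps$ has no zeros or poles in $\C^+$. The Poisson formula and \eqref{eq:factor} give
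\[
\log\frac{|\det W_\eps(1)|^2}{|\det W_0(1)|^2}
=\int_\R\log\det\bigl(I+\eps\Phi(i\omega)^{-1}\bigr)\frac{d\omega}{\pi(1+\omega^2)} .
\]
The integrand is nonnegative. By \eqref{eq:poles}, for small $\eps$ it is at least $\log2$ on a set of measure at least $c\eps^\alpha$ with respect to $d\omega/(1+\omega^2)$. The left-hand side is $O(\eps+\|X_\eps-X_0\|)$, because $W_\eps(1)^*W_\eps(1)=\Psi(1)^*\cM_\eps(X_\eps)\Psi(1)$. Since $\alpha<1$, we obtain $\|X_\eps-X_0\|\geq c\eps^\alpha$ for small $\eps$.

Also $X_\eps\geq X_0$, because $\cS$ grows with $\eps$. By Lemma~\ref{lem:cont}, some diagonal entry therefore has a convergent Puiseux expansion
\begin{equation}\label{eq:puiseux}
f(\eps)=f(0)+a_1\eps^\beta+\text{higher powers},\qquad a_1>0,\quad0<\beta\leq\alpha .
\end{equation}

Next we use the Toeplitz operator description of the optimal cost; compare \cite{IOW99}. Let $u\in L^2(0,\infty)$, $\dot x=Ax+Bu$, $x(0)=x_0$, and $z=\left[\begin{smallmatrix}x\\u\end{smallmatrix}\right]$. Then
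\begin{equation}\label{eq:cost}
\int_0^\infty z^*\cM_\eps(0)z\,dt=x_0^*X_\eps x_0+\|\Gamma_\eps z\|_{L^2}^2 .
\end{equation}
For $\eps>0$, the matrix $L_\eps$ is invertible and $\cP_\eps$ is nonsingular on the closed right half-plane. Hence the feedback defined by $\Gamma_\eps z=0$ is stabilizing, and the minimum of \eqref{eq:cost} over $u$ is $x_0^*X_\eps x_0$.

Let $x_0$ be the coordinate vector that defines $f$. The left-hand side of \eqref{eq:cost} can be written as
\[
a+2\RE\langle h,u\rangle+\langle(\mathcal T+\eps)u,u\rangle
\]
with $h\in L^2$ and a bounded self-adjoint operator $\mathcal T$. Equation \eqref{eq:cost} with $x_0=0$ and $\eps=0$ shows that $\mathcal T\geq0$. So $f(\eps)=a-\langle(\mathcal T+\eps)^{-1}h,h\rangle$, and the spectral theorem gives the integral in \eqref{eq:markov}.

By analytic continuation, \eqref{eq:puiseux} holds in a small disc slit along the negative axis. By Stieltjes inversion, $\mu$ has the density $\pi^{-1}a_1\sin(\pi\beta)|\xi|^\beta(1+o(1))$ as $\xi\uparrow0$. Since $\beta\leq\alpha\leq1/2$, the lower bound on $\mu$ follows.
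\end{proof}

The next proof combines a standard identity for Markov functions with the logarithmic integral of Newman \cite{New64}. It yields an estimate for each rational function separately, on the set where that function is accurate. These estimates can then be added.

\begin{lemma}\label{lem:branches}
Let $f$ satisfy \eqref{eq:markov} with some $\alpha>0$, and let $\eps_0>0$. There is $c>0$ with the following property. If $r_1,\ldots,r_\ell$ are rational functions of degree at most $N\geq1$ and $\min_j|f-r_j|\leq\delta$ on $(0,\eps_0]$, then
\[
\delta\geq\frac cN\exp\Bigl(-\pi\sqrt{2\alpha(2N+1)\ell}\,\Bigr).
\]
\end{lemma}
\begin{proof}
We may assume $\delta>0$. The map $z(s)=bs^2/(1-s^2)$ sends an interval $(0,s_*]\subset(0,1)$ onto $(0,\eps_0]$, and the positive imaginary axis onto $(-b,0)$. The function $w(s)=(s/(1+s))^{2\alpha}$ is holomorphic and bounded by $1$ in $\C^+$. On the imaginary axis, $|w(s)|=(|z(s)|/b)^\alpha$.

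Fix one of the functions, say $r=p/q$ in lowest terms, and let
\[
\Omega=\{s\in(0,s_*]:\ |f(z(s))-r(z(s))|\leq\delta\},\qquad
\delta'=\frac{(2N+2)\delta}{\pi\kappa b^\alpha}.
\]
We claim that
\begin{equation}\label{eq:claim}
\int_\Omega\log^+\frac{w(s)}{\delta'}\,\frac{ds}s\leq(2N+1)\frac{\pi^2}2 .
\end{equation}
We may assume that $\Omega$ is infinite. Choose $s_0,\ldots,s_{2N+1}\in\Omega$ that maximize
\begin{equation}\label{eq:fekete}
\prod_jw(s_j)\prod_{j<k}\Bigl|\frac{s_j-s_k}{s_j+s_k}\Bigr| .
\end{equation}
The maximum exists because $\Omega$ is closed in $(0,s_*]$ and $w(0)=0$. It is positive, so the points are distinct. Put $t_j=z(s_j)$, let $\bar q$ be $q$ with conjugated coefficients, and write
\[
\psi(\xi)=\frac{q(\xi)\bar q(\xi)}{\prod_j(\xi-t_j)}=\sum_j\frac{\lambda_j}{\xi-t_j}.
\]
No $\lambda_j$ vanishes. Number the points so that $|\lambda_0|$ is the largest of the $|\lambda_j|$.

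The polynomials $q\bar q$ and $p\bar q$ have degree at most $2N$, while the denominator has degree $2N+2$. Summing residues gives $\sum\lambda_j=0$ and $\sum\lambda_jr(t_j)=0$. Furthermore $\psi\geq0$ on $(-\infty,0]$. Hence
\begin{equation}\label{eq:dual}
\kappa\int_{-b}^0\psi(\xi)|\xi|^\alpha d\xi\leq\int\psi\,d\mu=\sum_j\lambda_j\bigl(f(t_j)-r(t_j)\bigr)\leq(2N+2)|\lambda_0|\delta .
\end{equation}

Since $\sum\lambda_j=0$, we have
\[
\chi(s):=\psi(z(s))z'(s)=\sum_j\frac{2\lambda_js}{s^2-s_j^2},
\]
and this odd function is $O(|s|^{-3})$ at infinity. Let $\Theta(s)=\prod_{j\geq1}(s-s_j)/(s+s_j)$. The only pole of $\chi\Theta w$ in $\C^+$ is $s_0$, and $|\Theta|=1$ on the imaginary axis. The residue theorem and \eqref{eq:dual} give
\[
|\lambda_0\Theta(s_0)|\,w(s_0)\leq\frac1{2\pi}\int_\R|\chi(iy)w(iy)|\,dy
=\frac1{\pi b^\alpha}\int_{-b}^0\psi(\xi)|\xi|^\alpha d\xi\leq|\lambda_0|\delta' .
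\]
As \eqref{eq:fekete} is maximal, $|\Theta(s)|w(s)\leq|\Theta(s_0)|w(s_0)\leq\delta'$ for every $s\in\Omega$. So $\log^+(w/\delta')\leq-\log|\Theta|$ on $\Omega$. Now \eqref{eq:claim} follows from
\[
\int_0^\infty\log\Bigl|\frac{s+s_j}{s-s_j}\Bigr|\frac{ds}s=\frac{\pi^2}2 .
\]

The $\ell$ sets $\Omega$ cover $(0,s_*]$, where $w(s)\geq(s/2)^{2\alpha}$. Adding the inequalities \eqref{eq:claim}, we find
\[
\frac1{4\alpha}\Bigl(\log^+\frac{(s_*/2)^{2\alpha}}{\delta'}\Bigr)^2
=\int_0^{s_*}\log^+\frac{(s/2)^{2\alpha}}{\delta'}\,\frac{ds}s\leq\ell(2N+1)\frac{\pi^2}2 .
\]
Solving for $\delta$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\Sigma$ be critical with index $d$, and let $\rho>0$. There is $c>0$ such that every rational method of type $(N,\ell)$ has error at least
\[
\frac cN\exp\Bigl(-\pi\sqrt{(2N+1)\ell/d}\,\Bigr)
\]
on $\cU_\rho(\Sigma)$. If $\Sigma$ is real, the bound already holds on the real data in $\cU_\rho(\Sigma)$.
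\end{theorem}
\begin{proof}
Make $A$ stable by a feedback, which can be taken real for real data. This does not change degrees. For small $\eps_0$, the data with $R+\eps I$, $0<\eps\leq\eps_0$, form a line segment in the given neighborhood. Restrict the method to this segment, and discard the functions that are nowhere defined on it. Then apply Lemma~\ref{lem:branches} to the diagonal entry given by Lemma~\ref{lem:markov}.
\end{proof}

For $\ell=1$ the exponent is asymptotic to $2\pi\sqrt{\alpha N}$ with $\alpha=1/(2d)$. This is the exact exponent for the approximation of $x^\alpha$ on $[0,1]$; see \cite{Sta03}.

\section{A method of order $\sqrt2$}\label{sec:upper}
By Lemma~\ref{lem:cont}, it suffices to approximate a continuous semialgebraic function. Such a function picks one real root of a polynomial. The difficulty is to separate this root, by rational operations, from complex roots that may approach it from any direction. We do so with the help of three lemmas.

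The first is a form of the scaled square root iteration \cite{Rut63}; see \cite{NF16,GN21} for modern uses of this idea.

\begin{lemma}\label{lem:sign}
For $0<\theta\leq1/4$ there are real polynomials $u,v$ without common zeros, of degree at most $4\log_2^2(1/\theta)$, such that
\begin{gather*}
|u|\leq\theta|v|\ \text{ on }[\theta,1/\theta],\qquad |v|\leq\theta|u|\ \text{ on }[-1/\theta,-\theta],\\
|v(z)|\leq|u(z)|\ \text{ for }\RE z\leq0 .
\end{gather*}
They can be evaluated with $O(\log\log(1/\theta))$ additions and multiplications.
\end{lemma}
\begin{proof}
Start from $p_0=z$, $q_0=1$, $\theta_0=\theta$, and set
\[
\theta_{j+1}=\sqrt{\theta_j},\qquad p_{j+1}=\theta_{j+1}(p_j^2+q_j^2),\qquad q_{j+1}=2p_jq_j .
\]
By induction, $p_j$ and $q_j$ have no common zero, and $p_j/q_j$ is odd and maps $[\theta,1/\theta]$ into $[\theta_j,1/\theta_j]$. Moreover $\RE(p_j\bar q_j)$ has the sign of $\RE z$, because
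\[
\RE(p_{j+1}\bar q_{j+1})=2\theta_{j+1}(|p_j|^2+|q_j|^2)\RE(p_j\bar q_j).
\]
For $j=\lceil\log_2\log_2(1/\theta)\rceil$ we have $\theta_j\geq1/2$ and $3^{-2^j}\leq\theta$. Take $u=(p_j-q_j)^{2^j}$ and $v=(p_j+q_j)^{2^j}$.
\end{proof}

Thom's lemma \cite{BCR98} distinguishes a real root from the other real roots by the signs of the derivatives. We need a version that also excludes the complex roots.

\begin{lemma}\label{lem:thom}
Let $h$ be a real polynomial of degree $\nu$. Let $y_1$ be a real root, and let $\sigma_k\in\{\pm1\}$ satisfy $\sigma_kh^{(k)}(y_1)>0$ for $1\leq k\leq\nu$. For every other root $y\in\C$ there are $1\leq k\leq\nu$ and $0\leq l<\nu$ with
\[
\RE\bigl[(\sigma_kh^{(k)}(y))^{2^l}\bigr]\leq0 .
\]
\end{lemma}
\begin{proof}
Suppose not. Then each $\sigma_kh^{(k)}(y)$ is nonzero, and its argument is less than $\varphi=\pi/2^\nu$ in modulus. Put $p_k(t)=\sigma_kh^{(k)}(y_1+t(y-y_1))$. We show by downward induction that, on $[0,1]$,
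\[
p_k\neq0,\qquad|\arg p_k|\leq\varphi_k:=(2^{\nu-k}-1)\varphi<\pi/2\qquad(1\leq k\leq\nu).
\]
This holds for the positive constant $p_\nu$. For $k<\nu$, the derivative $p_k'$ is a constant multiple of $p_{k+1}$, so
\[
p_k(t)=\frac{\int_t^1p_{k+1}}{\int_0^1p_{k+1}}\,p_k(0)+\frac{\int_0^tp_{k+1}}{\int_0^1p_{k+1}}\,p_k(1).
\]
For $0<t<1$, both terms are nonzero and have argument at most $2\varphi_{k+1}+\varphi=\varphi_k$ in modulus. The same then holds for their sum, which completes the induction. Finally $h(y)=\sigma_1(y-y_1)\int_0^1p_1\neq0$, a contradiction.
\end{proof}

The third lemma combines several such tests into one formula without real poles. Let $\Lambda\in\R^{\nu,\nu}$ and $0<\theta<1$. For $i=1,\ldots,\nu^2$, let $u_i,v_i$ be real polynomials without common zeros. Put $U_i=u_i(\Lambda)$, $V_i=v_i(\Lambda)$, and
\begin{equation}\label{eq:select}
T=\sum_iU_i(U_i^TU_i+V_i^TV_i)^{-1}U_i^T,\qquad Y=\theta(T+\theta I)^{-1}.
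\end{equation}
By B\'ezout's identity, $U_i$ and $V_i$ have no common null vector. So \eqref{eq:select} is defined for every real $\Lambda$, and $0<Y\leq I$.

\begin{lemma}\label{lem:select}
Let $\Lambda=S\Dg(y_1,\ldots,y_\nu)S^{-1}$ with $\|S\|,\|S^{-1}\|\leq\kappa$. Assume that $|u_i(y_1)|\leq\theta|v_i(y_1)|$ for all $i$. Assume also that for each $j\geq2$ there is an $i$ with $|v_i(y_j)|\leq|u_i(y_j)|$. Then
\[
|\Tr(\Lambda Y)-y_1|\leq c\,\|\Lambda\|\,(\sqrt\theta+\kappa^4\theta),
\]
where $c$ depends only on $\nu$.
\end{lemma}
\begin{proof}
Let $\hat u_i$ and $\hat v_i$ be the diagonal matrices with entries $u_i(y_j)$ and $v_i(y_j)$, each divided by $(|u_i(y_j)|^2+|v_i(y_j)|^2)^{1/2}$. The $i$th term of $T$ equals
\[
S\hat u_i\bigl(\hat u_i^*S^*S\hat u_i+\hat v_i^*S^*S\hat v_i\bigr)^{-1}\hat u_i^*S^*\ \geq\ \kappa^{-2}S\hat u_i\hat u_i^*S^* .
\]
Thus $T\geq(2\kappa^2)^{-1}S\Dg(0,1,\ldots,1)S^*$, and $\nu-1$ eigenvalues of $T$ are at least $1/(2\kappa^4)$. Hence $\Tr Y\leq1+2\nu\kappa^4\theta$.

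Let $w$ be a unit vector with $w^*\Lambda=y_1w^*$. Then $w^*U_i=(u_i(y_1)/v_i(y_1))\,w^*V_i$, and $V_i(U_i^TU_i+V_i^TV_i)^{-1}V_i^T\leq I$. So $w^*Tw\leq\nu^2\theta^2$. As $I-Y\leq T/\theta$, we get
\[
\|(I-Y)w\|^2\leq w^*(I-Y)w\leq\nu^2\theta .
\]
The compression of $Y$ to $w^\perp$ is positive semidefinite, with trace $\Tr Y-w^*Yw\leq2\nu\kappa^4\theta+\nu^2\theta$. Therefore $\|Y-ww^*\|\leq c(\sqrt\theta+\kappa^4\theta)$. The claim follows from $\Tr(\Lambda ww^*)=y_1$.
\end{proof}

\begin{theorem}\label{thm:semi}
Let $f$ be a continuous semialgebraic real function on a compact semialgebraic set $\Omega\subset\R^D$. The following hold as $\delta\to0$, with constants that depend on $f$.
\begin{enumerate}[(a)]
\item There is a rational function $r$ of degree $O(\log^2(1/\delta))$ with $|f-r|\leq\delta$ on $\Omega$. It can be evaluated from the coordinates and real constants by $O(\log\log(1/\delta))$ arithmetic operations, with no branching and no division by zero on $\R^D$.
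\item There are $(\log(1/\delta))^{O(1)}$ rational functions $r_j$ of degree $O(\log(1/\delta))$ with $\min_j|f-r_j|\leq\delta$ on $\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: a monic equation.}
We have $|f(x)-f(x')|\leq c\|x-x'\|^\beta$ for some rational $\beta\in(0,1]$. The formula $\min_{x'\in\Omega}(f(x')+c\|x-x'\|^\beta)$ extends $f$ to a semialgebraic function on $\R^D$ with the same property. The extension satisfies a nonzero polynomial equation in $(x,y)$, which must have positive degree in $y$. Let $a(x)\not\equiv0$ be its leading coefficient. Then $F=af$ is a root of a polynomial that is monic in $y$.

Consider the irreducible factors $h$ of the latter polynomial, normalized to be monic in $y$, and write $\nu=\deg_yh$. By irreducibility, the resultant of $h$ and $\partial_y^kh$ with respect to $y$ is a nonzero polynomial in $x$ for $1\leq k\leq\nu$. For each $h$ and each $\sigma\in\{\pm1\}^\nu$, the set
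\begin{equation}\label{eq:piece}
\{x:\ h(x,F(x))=0,\quad\sigma_k\,\partial_y^kh(x,F(x))>0\ \text{ for }1\leq k\leq\nu\}
\end{equation}
is semialgebraic. Let $g_1,\ldots,g_s$ be nonzero polynomials that include all the resultants and whose signs describe all the sets \eqref{eq:piece}. Put $g=g_1\cdots g_s$.

Every nonempty \emph{cell} $\{x:\tau_ig_i(x)>0\text{ for all }i\}$, $\tau\in\{\pm1\}^s$, lies in one of the sets \eqref{eq:piece}. We fix such a pair $(h,\sigma)$ for each nonempty cell.

\emph{Step 2: approximation away from the zeros of $g$.}
Fix a ball $\mathcal B\subset\R^D$. Let $\eta>0$ be small, put $\theta=\eta^q$ with a constant $q$ chosen below, and take $u,v$ from Lemma~\ref{lem:sign}. For a nonempty cell $\tau$, let $\Lambda(x)$ be the companion matrix of $h(x,\cdot)$, and put
\[
z_{kl}(x,y)=(\sigma_k\,\partial_y^kh(x,y))^{2^l},\qquad1\leq k\leq\nu,\quad0\leq l<\nu .
\]
Define $r_\tau(x)=\Tr(\Lambda Y)$, where $Y$ is given by \eqref{eq:select} for the $\nu^2$ pairs $u(z_{kl}(x,\cdot))$, $v(z_{kl}(x,\cdot))$. With $\chi=v^2/(u^2+v^2)$, set
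\[
\tilde r(x)=\sum_\tau r_\tau(x)\prod_{i=1}^s\chi(\tau_ig_i(x)).
\]
Since $|r_\tau|\leq\nu\|\Lambda\|$ and $0\leq\chi\leq1$, the function $\tilde r$ is bounded on $\mathcal B$ uniformly in $\eta$.

Let $x\in\mathcal B$ satisfy $|g_i(x)|\geq\eta$ for all $i$, and let $\tau$ be its cell. The roots $y_1=F(x),y_2,\ldots,y_\nu$ of $h(x,\cdot)$ are uniformly bounded, because $h$ is monic. The resultants are the products $\prod_j\partial_y^kh(x,y_j)$, and they are at least $\eta$ in modulus. This has two consequences. First, $c\eta\leq\sigma_k\partial_y^kh(x,y_1)\leq c'$. Second, the Vandermonde matrix $S$ that diagonalizes $\Lambda(x)$ has $|\det S|^2\geq\eta$, so we may take $\kappa=O(\eta^{-1/2})$.

Choose $q\geq3$ so large that, for small $\eta$, all $z_{kl}(x,y_1)$ and all $|g_i(x)|$ lie in $[\theta,1/\theta]$. By Lemmas~\ref{lem:sign} and~\ref{lem:thom}, the hypotheses of Lemma~\ref{lem:select} hold. Hence $r_\tau(x)=F(x)+O(\eta)$. In $\tilde r(x)$, the weight of this cell is $1-O(\theta^2)$ and the other weights are $O(\theta^2)$. So $\tilde r(x)=F(x)+O(\eta)$.

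At all other points of $\mathcal B$ we have $g=O(\eta)$, while $\tilde r$ and $F$ are bounded. With $p=ga$, we conclude that
\begin{equation}\label{eq:weighted}
g\tilde r=pf+O(\eta)\quad\text{on all of }\mathcal B .
\end{equation}

\emph{Step 3: removal of the factor $p$.}
Let $e$ be the total degree of $p$. For $0<\eps\leq1$ and $j\in\{0,\ldots,e\}^D$, put $x_j=x+\eps j$. Take $\mathcal B$ so large that it contains all $x_j$ with $x\in\Omega$. The homogeneous part of degree $e$ of $t\mapsto p(x+\eps t)$ is $\eps^e$ times a fixed nonzero form. A polynomial of degree at most $e$ is determined by its values on $\{0,\ldots,e\}^D$. Equivalence of norms therefore gives
\begin{equation}\label{eq:grid}
\sum_jp(x_j)^2\geq c\,\eps^{2e}\qquad\text{for all }x\in\R^D .
\end{equation}
Take $\eta=\eps^{e+1}$ and
\[
r(x)=\frac{\sum_jp(x_j)g(x_j)\tilde r(x_j)}{\sum_jp(x_j)^2}.
\]
Let $x\in\Omega$. By \eqref{eq:weighted} and \eqref{eq:grid}, $r(x)$ differs by $O(\eta\eps^{-e})=O(\eps)$ from a convex combination of the values $f(x_j)$. So $|r-f|=O(\eps^\beta)$ on $\Omega$. This is at most $\delta$ if $\eps$ is a small multiple of $\delta^{1/\beta}$, and then $\log(1/\theta)=O(\log(1/\delta))$.

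To compute $r$, we evaluate $u$ and $v$ at a bounded number of matrices of bounded size, whose entries are polynomials of bounded degree. All other work consists of a bounded number of operations. The inverses are taken of positive definite matrices and can be formed by Cramer's rule. Lemma~\ref{lem:sign} now gives (a).

\emph{Step 4: proof of (b).}
Given $x\in\Omega$, choose $j$ with $|p(x_j)|\geq c\eps^e$, which is possible by \eqref{eq:grid}. For small $\eps$, the numbers $|a(x_j)|$ and $|g_i(x_j)|$ are then at least $c'\eps^e\geq\eta$. Let $\tau$ be the cell of $x_j$. For each $(k,l)$, choose a power of two $\zeta_{kl}$ within a factor $2$ of $z_{kl}(x_j,y_1)\in[\theta,1/\theta]$.

In the definition of $r_\tau$, replace $u(z)$ and $v(z)$ for the pair $(k,l)$ by $(z-\zeta_{kl})^t$ and $(z+\zeta_{kl})^t$, where $t=\lceil\log_3(1/\theta)\rceil$. The hypotheses of Lemma~\ref{lem:select} still hold. Hence $r_\tau(x_j)/a(x_j)=f(x)+O(\eps^\beta)$. As a function of $x$, this quotient has degree $O(t)$. There are $t^{O(1)}$ possible choices of $j$, $\tau$ and the $\zeta_{kl}$.
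\end{proof}

We call a sequence of rational methods of types $(N_k,\ell_k)$ a \emph{doubling scheme} if $N_k=O(2^k)$. It has \emph{uniform order} $q>1$ on a set if its errors on that set are $O(\exp(-cq^k))$ for some $c>0$. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be critical and let $\rho>0$ be sufficiently small. The following hold on $\cU_\rho(\Sigma)$.
\begin{enumerate}[(a)]
\item A doubling scheme of uniform order $q$ has $\ell_k\geq c\,(q^2/2)^k$. In particular $q\leq\sqrt2$ if $\ell_k$ is bounded, and order $2$ requires at least $k-O(1)$ binary decisions.
\item There is a doubling scheme of uniform order $\sqrt2$ with $\ell_k=1$. Its $k$th member is computed by $O(k)$ arithmetic operations.
\item There is a doubling scheme of uniform order $2$ with $\log_2\ell_k=O(k)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives $cq^k\leq O(k)+O(\sqrt{2^k\ell_k})$, which proves (a). By Lemma~\ref{lem:cont}, Theorem~\ref{thm:semi} applies to the real and imaginary parts of the entries of $X_+$. For (b), use its first part with $\delta=\exp(-2^{k/2})$. For (c), use its second part with $\delta=\exp(-2^k)$.
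\end{proof}

\section{Singular pencils}\label{sec:singular}
It is known that the optimal cost of a singular problem can depend discontinuously on the data; see \cite{Tre87,SS96} for continuity results. It is also classical that regular pencils near a singular one can have arbitrary eigenvalues \cite{Wilk79}. The next theorem describes the discontinuity of $X_+$ exactly. Its proof adapts the codimension count of Waterhouse \cite{Wat84} to pencils with a fixed leading coefficient.

\begin{theorem}\label{thm:singular}
Let $\Sigma$ be admissible and not regular. For Hermitian $Y$, the following are equivalent:
\begin{enumerate}[(a)]
\item $X_+(\Sigma_j)\to Y$ for some admissible data $\Sigma_j\to\Sigma$;
\item $Y\in\cS$ and $\Rk\cM(Y)\leq m$;
\item $X_+(\Sigma_j)=Y$ for some admissible, regular, noncritical data $\Sigma_j\to\Sigma$.
\end{enumerate}
Moreover, a matrix function that is continuous at $\Sigma$ has error at least $\frac12\operatorname{diam}\cS$ on every $\cU_\rho(\Sigma)$. In particular, this bound holds for all rational methods of type $(N,1)$. It is infinite if $(A,B)$ is not controllable.
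\end{theorem}
\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by Theorem~\ref{thm:known}(b).

Assume (b), and write $\cM(Y)=\Gamma^*\Gamma$ with $\Gamma=[K,L]\in\C^{m,n+m}$. Then $\cP(s)=sE_0-M$, where $E_0=\Dg(I_n,0_m)$ and $M=\left[\begin{smallmatrix}A&B\\-K&-L\end{smallmatrix}\right]$. By \eqref{eq:factor} and Theorem~\ref{thm:known}(a), $\det\cP\equiv0$. Consider the polynomial map
\[
\Delta:\C^{n+m,n+m}\to\C^{n+1},\qquad M'\mapsto\text{the coefficients of }\det(sE_0-M').
\]
If $\Delta(M')=0$, the Kronecker form of $sE_0-M'$ contains a block of size $j\times(j+1)$ with $0\leq j\leq n$. So there is a subspace $\cV$ with
\[
\dim\cV=j+1,\qquad\dim E_0\cV=j,\qquad M'\cV\subset E_0\cV .
\]
Such a subspace contains a line of $\ker E_0$. These subspaces therefore form a family of dimension at most $m-1+j(n+m-1-j)$. For each of them, the inclusion imposes $(j+1)(n+m-j)$ independent linear conditions on $M'$. The second number exceeds the first by $n+1$. Hence $\Delta^{-1}(0)$ has codimension at least $n+1$.

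It follows that $M$ is an isolated zero of $\Delta$ on some affine subspace of dimension $n+1$. A holomorphic map between spaces of equal dimension sends each neighborhood of an isolated zero onto a neighborhood of $0$; see \cite{Chi89} for both facts. We thus obtain $(A_j,B_j,K_j,L_j)\to(A,B,K,L)$ with
\[
\det\cP_j(s)=\eps_j(s+1)^n,\qquad\eps_j\neq0 .
\]
Define $Q_j,C_j,R_j$ by $\cM_j(Y)=\Gamma_j^*\Gamma_j$. Then $\Sigma_j\to\Sigma$ and $\det L_j=\eps_j$. The matrix $\hat A_j=A_j-B_jL_j^{-1}K_j$ has only the eigenvalue $-1$. So $\Sigma_j$ is admissible, regular and noncritical. If $\cM_j(Y')\geq0$, restriction to $\ker\Gamma_j$ gives $\hat A_j^*(Y'-Y)+(Y'-Y)\hat A_j\geq0$, and hence $Y'\leq Y$. This proves (c).

For the error bound, it suffices to show that the set described in (b), which contains $X_+$, has the same diameter as $\cS$. If $(A,B)$ is controllable, apply Theorem~\ref{thm:known}(b) to $(-A,-B,Q,C,R)$. It shows that $\cS$ has a least element $X_-$ and that $X_-$ satisfies (b). Here $\operatorname{diam}\cS=\|X_+-X_-\|$.

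Otherwise there is $y\neq0$ with $y^*A=\lambda y^*$, $y^*B=0$ and $\RE\lambda<0$. For $t\geq0$,
\[
\cM(X_+-tyy^*)=\cM(X_+)+2t|\RE\lambda|\,J^*yy^*J .
\]
Since $\Rk\cM(X_+)\leq m-1$, the whole ray $X_+-tyy^*$ satisfies (b).
\end{proof}

For example, let $A=0$, $B=[1,0]$, $Q=1$, $C=0$ and $R=\Dg(1,0)$. Then $\cS=[-1,1]$, and all its elements satisfy (b). Each of them, including the minimal solution $-1$, is the exact stabilizing solution of Riccati equations arbitrarily close to these data.

\section{Conclusion and open issues}\label{sec:conc}
Near every critical Lur'e equation, Cayley iterates with $2^k$ prescribed parameters cannot improve on the rate $2^{-k}$ of \cite{PR11}. General doubling schemes with a bounded number of decisions reach uniform order $\sqrt2$ and no more. For uniform order $2$, a number of decisions proportional to $k$ is necessary and sufficient. Near a singular pencil, no rational method without decisions converges uniformly if $\cS$ has more than one element. Theorems~\ref{thm:lower} and~\ref{thm:singular} concern the worst case on a neighborhood, and they do not exclude faster convergence at each fixed equation.

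Several questions remain. The constants in Theorem~\ref{thm:main}(b) depend on $n$, $m$ and the neighborhood, and we have not estimated them. In particular, we do not know whether the constant in the exponent of Theorem~\ref{thm:lower} is attained on a full neighborhood. We also do not know whether order $\sqrt2$ is possible with $O((n+m)^3)$ operations per step and in a numerically stable way. Theorems~\ref{thm:cayley} and~\ref{thm:singular} use complex perturbations, and their real counterparts are not treated here. Finally, methods whose output depends on the data through square roots or other irrational functions lie outside Definition~\ref{def:method}.

\begin{thebibliography}{99}

\bibitem{And78}
{\sc B.D.O. Anderson}, {\em Second-order convergent algorithms for the steady-state Riccati equation}, Internat. J. Control, 28 (1978), pp.~295--306.

\bibitem{BCR98}
{\sc J.~Bochnak, M.~Coste, and M.-F. Roy}, {\em Real Algebraic Geometry}, Springer, Berlin, 1998.

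\bibitem{CCGHLX09}
{\sc C.-Y. Chiang, E.K.-W. Chu, C.-H. Guo, T.-M. Huang, W.-W. Lin, and S.-F. Xu}, {\em Convergence analysis of the doubling algorithm for several nonlinear matrix equations in the critical case}, SIAM J. Matrix Anal. Appl., 31 (2009), pp.~227--247.

\bibitem{Chi89}
{\sc E.M. Chirka}, {\em Complex Analytic Sets}, Kluwer, Dordrecht, 1989.

\bibitem{Gan79}
{\sc T.~Ganelius}, {\em Rational approximation to $x^\alpha$ on $[0,1]$}, Anal. Math., 5 (1979), pp.~19--33.

\bibitem{GN21}
{\sc E.S. Gawlik and Y.~Nakatsukasa}, {\em Approximating the $p$th root by composite rational functions}, J. Approx. Theory, 266 (2021), 105577.

\bibitem{Gon67}
{\sc A.A. Gonchar}, {\em On the rapidity of rational approximation of continuous functions with characteristic singularities}, Mat. Sb., 73 (1967), pp.~630--638.

\bibitem{GL98}
{\sc C.-H. Guo and P.~Lancaster}, {\em Analysis and modification of Newton's method for algebraic Riccati equations}, Math. Comp., 67 (1998), pp.~1089--1105.

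\bibitem{HL09}
{\sc T.-M. Huang and W.-W. Lin}, {\em Structured doubling algorithms for weakly stabilizing Hermitian solutions of algebraic Riccati equations}, Linear Algebra Appl., 430 (2009), pp.~1452--1478.

\bibitem{IP10}
{\sc B.~Iannazzo and F.~Poloni}, {\em A subspace shift technique for nonsymmetric algebraic Riccati equations}, arXiv:1011.1363, 2010.

\bibitem{IOW99}
{\sc V.~Ionescu, C.~Oar\u{a}, and M.~Weiss}, {\em Generalized Riccati Theory and Robust Control: A Popov Function Approach}, Wiley, Chichester, 1999.

\bibitem{LLXLL26}
{\sc C.~Liu, T.~Li, J.~Xue, R.-C. Li, and W.-W. Lin}, {\em A unifying framework for doubling algorithms}, arXiv:2602.07250, 2026.

\bibitem{MOR17}
{\sc A.~Massoudi, M.R. Opmeer, and T.~Reis}, {\em The ADI method for bounded real and positive real Lur'e equations}, Numer. Math., 135 (2017), pp.~431--458.

\bibitem{NF16}
{\sc Y.~Nakatsukasa and R.W. Freund}, {\em Computing fundamental matrix decompositions accurately via the matrix sign function in two iterations: The power of Zolotarev's functions}, SIAM Rev., 58 (2016), pp.~461--493.

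\bibitem{New64}
{\sc D.J. Newman}, {\em Rational approximation to $|x|$}, Michigan Math. J., 11 (1964), pp.~11--14.

\bibitem{Pol20}
{\sc F.~Poloni}, {\em Iterative and doubling algorithms for Riccati-type matrix equations: a comparative introduction}, arXiv:2005.08903, 2020.

\bibitem{PR11}
{\sc F.~Poloni and T.~Reis}, {\em The SDA method for numerical solution of Lur'e equations}, arXiv:1101.1231, 2011.

\bibitem{PR12}
{\sc F.~Poloni and T.~Reis}, {\em A deflation approach for large-scale Lur'e equations}, SIAM J. Matrix Anal. Appl., 33 (2012), pp.~1339--1368.

\bibitem{Rei11}
{\sc T.~Reis}, {\em Lur'e equations and even matrix pencils}, Linear Algebra Appl., 434 (2011), pp.~152--173.

\bibitem{Rut63}
{\sc H.~Rutishauser}, {\em Betrachtungen zur Quadratwurzeliteration}, Monatsh. Math., 67 (1963), pp.~452--464.

\bibitem{Sta03}
{\sc H.~Stahl}, {\em Best uniform rational approximation of $x^\alpha$ on $[0,1]$}, Acta Math., 190 (2003), pp.~241--306.

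\bibitem{SS96}
{\sc A.A. Stoorvogel and A.~Saberi}, {\em Continuity properties of solutions to $H_2$ and $H_\infty$ Riccati equations}, Systems Control Lett., 27 (1996), pp.~209--222.

\bibitem{Tel17}
{\sc M.~Telgarsky}, {\em Neural networks and rational functions}, in Proc. 34th International Conference on Machine Learning, 2017.

\bibitem{Tre87}
{\sc H.L. Trentelman}, {\em Families of linear-quadratic problems: Continuity properties}, IEEE Trans. Automat. Control, 32 (1987), pp.~323--329.

\bibitem{Wat84}
{\sc W.C. Waterhouse}, {\em The codimension of singular matrix pairs}, Linear Algebra Appl., 57 (1984), pp.~227--245.

\bibitem{WWS94}
{\sc H.~Weiss, Q.~Wang, and J.L. Speyer}, {\em System characterization of positive real conditions}, IEEE Trans. Automat. Control, 39 (1994), pp.~540--544.

\bibitem{Wilk79}
{\sc J.H. Wilkinson}, {\em Kronecker's canonical form and the QZ algorithm}, Linear Algebra Appl., 28 (1979), pp.~285--303.

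\bibitem{Wil71}
{\sc J.C. Willems}, {\em Least squares stationary optimal control and the algebraic Riccati equation}, IEEE Trans. Automat. Control, 16 (1971), pp.~621--634.

\end{thebibliography}
\end{document}
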